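# Active Learning in Unchanged Environments: An All-or-Nothing Threshold under Lipschitz Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

An active domain adaptation method should predict well on every target task, and it should request no target labels when the target equals the source. Berlind and Urner obtain both properties under Lipschitz covariate shift, from samples large enough to learn the Bayes classifier. We determine, up to constant factors, how much data the two properties require when the learner only has to come within $\epsilon$ of the best of $2^v$ given classifiers. Let the regression function be $\lambda$-Lipschitz on a space of dimension $d>4$, and put $N=(\lambda/\epsilon)^d$. Given $m_T\gtrsim v/\epsilon^2$ unlabeled target points and at least as many labeled source points, the critical source sample size for the worst class is

$$\min\left\{\frac{vN^2}{m_T^2},\ \frac{N}{\ln(m_T\epsilon^2/v)}\right\}.$$

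Above it, no queries are needed in an unchanged environment. Below it, provided $v\gtrsim\ln(\ln(N)/\epsilon)$, every learner that is accurate on all targets needs $\Omega(v/\epsilon^2)$ queries even in an unchanged environment. Up to a constant, this is the cost of ignoring the source. For samples of equal size the threshold is $v^{1/3}(\lambda/\epsilon)^{2d/3}$.

## 1 Introduction

In active domain adaptation, a learner holds labeled examples from a *source* distribution and unlabeled examples from a *target* distribution, and it may pay for target labels. Under covariate shift the two tasks share a regression function, but the learner is not told how far their marginals differ. For example, a hospital that inherits another hospital's records would like to avoid new diagnostic tests if the two patient populations turn out to be the same.

The algorithm ANDA of Berlind and Urner [1] offers two guarantees in this setting. Its loss bound holds whatever the source marginal is (their Theorem 1). With enough source data, it makes no queries when source and target coincide (a consequence of their Theorem 2). To guarantee excess loss $\epsilon$ for a $\lambda$-Lipschitz regression function in dimension $d$, these results ask for roughly $N/\epsilon^3$ examples of each kind, where $N=(\lambda/\epsilon)^d$.

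A dependence on $N$ is unavoidable when competing with the Bayes classifier. Competing with a class of $2^v$ classifiers, however, takes only $O(v/\epsilon^2)$ target labels in any dimension. One may therefore hope to keep both guarantees and replace $N$ by the complexity of a class. In this work we show that this is impossible, and we determine how far the sample sizes can be reduced.

The results below assume $d>4$, $m_T\gtrsim v/\epsilon^2$ target points and $m_S\ge m_T$ source points. Write $m^*$ for the threshold displayed in the abstract.

**Making no queries.** Theorem 1 gives a learner that is accurate on every target and, once $m_S\gtrsim m^*$, makes no queries in an unchanged environment with probability $9/10$. For equal sample sizes, $v^{1/3}N^{2/3}$ examples suffice. This can be so few that most target points have no source example within distance $\epsilon/\lambda$.

**Saving no queries.** Theorem 2 is the matching lower bound, and it covers all learners, including randomized and sequential ones. If $m_S$ is a small enough constant multiple of $m^*$ and $v\gtrsim\ln(\ln(N)/\epsilon)$, then for some class the source saves at most a constant factor in labels, even though it equals the target.

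**Negative transfer.** Corollary 2 gives the lower bound with $v=1$ for every class that contains a classifier and its negation. Thus, below the threshold for $v=1$, a learner that avoids queries in unchanged environments must sometimes do worse than a constant classifier.

To our knowledge, these are the first matching bounds for this pair of guarantees with the best target loss in a class as the benchmark. Appendix A discusses earlier work and the origins of our tools.

### 1.1 Notation

Let $(\mathcal X,\rho)$ be a metric space of diameter at most 1 without isolated points. Let $\mathrm N_r$ be the least number of sets of diameter at most $r$ that cover it. We assume that for some $d>4$ and $A\ge1$,

$$A^{-1}r^{-d}\le \mathrm N_r\le Ar^{-d}\qquad(0<r\le1).$$

An example is $[0,1]^d$ with the maximum norm and $d\geq5$. Raising the metric to a power less than one covers Hölder regression functions. The constants $c,C>0$ depend only on $A$ and $d$, and may change from line to line. Throughout, $\lambda\ge1$, $0<\epsilon\le c$, and $v\ge1$ is an integer.

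Labels are $\pm1$. An *instance* consists of marginals $D_S,D_T$ and a common $\lambda$-Lipschitz function $\eta(x)=\mathbb P[y=1\mid x]$. We write $f=2\eta-1$. The target loss of a classifier $h$ is

$$\mathcal L_T(h)=\tfrac12\big(1-\operatorname{corr}_T(h)\big),\qquad \operatorname{corr}_T(h)=\int hf\,dD_T .$$

A learner knows $\lambda$, $\epsilon$ and a class $H$. It receives independent i.i.d. samples $S$ (labeled, from the source, of size $m_S$) and $T$ (unlabeled, from the target, of size $m_T$). It may query labels of points in $T$ adaptively, and it outputs any classifier $\hat h$. We set

$$N=(\lambda/\epsilon)^d,\qquad R=\frac{m_T\epsilon^2}{v},\qquad m^*=\min\left\{\frac{vN^2}{m_T^2},\frac N{\ln R}\right\}.$$

**Definition (idle query complexity).** A learner is *accurate* if, on every instance, $\mathcal L_T(\hat h)\le\inf_{h\in H}\mathcal L_T(h)+\epsilon$ with probability at least $9/10$. The *idle query complexity* $q_0(H)$ is the least $q$ for which some accurate learner makes at most $q$ queries, with probability at least $1/2$, on every instance with $D_S=D_T$. It is infinite if no learner is accurate.

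## 2 The algorithm

Let $|H|\le2^v$. By Hoeffding's inequality, there is an absolute constant $C_0$ such that empirical risk minimization on $\lceil C_0v/\epsilon^2\rceil$ target labels has excess loss at most $\epsilon$ with probability $0.99$. Hence $q_0(H)=O(v/\epsilon^2)$ whenever $T$ is this large. Our learner uses this method only if it cannot certify estimates of all target correlations from the source labels.

> **Algorithm 1** Certify or query
>
> **input** Samples $S,T$, class $H$, parameters $\lambda,\epsilon$
> 1. If $vN^2/m_T^2\le N/\ln R$, run Compare. Otherwise run Impute.
> 2. If the subroutine returns scores, **return** an $h\in H$ of highest score.
> 3. Otherwise query the first $\lceil C_0v/\epsilon^2\rceil$ points of $T$ and **return** an empirical risk minimizer on them.

Both subroutines use a hierarchy of nets. Put $s_i=\lambda2^{-i}$ and $i_0=\lfloor\log_2\lambda\rfloor$, and let $J$ be the least integer with $s_J\le\epsilon/100$. For $0\le i\le J$, let $X_i$ be a maximal set with pairwise distances greater than $2^{-i}$, so that $|X_i|\le A2^{id}$. For $i\geq1$, give each point of $X_i$ a nearest point of $X_{i-1}$ as its parent. This defines a tree. Let $\pi_J(x)$ be a point of $X_J$ nearest to $x$, and let $\pi_i(x)$ be its ancestor in $X_i$. Ties are broken in a fixed order.

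**Comparing the marginals.** The first subroutine tests, at every scale, whether each classifier splits the cells in the same way under the two distributions. It uses the following result.

**Fact 1** (Theorem 1.5 in [2]). *Suppose we have $m_S\ge m_T$ samples from two distributions on $n$ points, and*

$$m_T\ge \frac{C}{\tau^2}\left(n\sqrt{\frac{\ln(1/\delta)}{\min\{n,m_S\}}}+\ln\frac1\delta\right).$$

*Then there is a test that accepts equal distributions, and rejects distributions at total variation distance at least $\tau$, each with probability at least $1-\delta$.*

Put $\chi=\frac13\min\{d/2-2,\,2\}$. For $i_0\le i\le J$, let $\theta_i=c\,2^{-\chi\min\{i-i_0,J-i\}}$, with $c$ small enough that $\sum_i\theta_i\le1/200$.

> **Algorithm 2** Compare
>
> 1. For each $h\in H$ and $i_0\le i\le J$, test the source and target laws of $(\pi_i(x),h(x))$ with $\tau_i=\epsilon\theta_i/s_i$ and $\delta_i=2^{-v}\theta_i$.
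> 2. If any test rejects, **reject**.
> 3. Otherwise **return** the scores $\frac1{m_S}\sum_{(x,y)\in S}h(x)y$.

**Imputing the labels.** The second subroutine is a nearest neighbor rule. Its weights have both signs, yet the kernel they produce in expectation is nonnegative, and it can be much narrower than that of the 1-nearest neighbor rule.

**Lemma 1.** *For each integer $\ell\ge1$ there are weights $w_1,\dots,w_{2\ell-1}$ with $\sum_i|w_i|\le9^\ell$ such that*

$$\psi(u)=e^{-u}\sum_iw_i\frac{u^{i-1}}{(i-1)!}$$

*is a probability density on $[0,\infty)$ with mean $3/(2\ell+1)$.*

For $\ell=2$ the weights are $(9/5,-6/5,2/5)$. Because $\psi\geq0$, we can estimate a bound on the bias by applying the same weights to distances.

Neighbors are taken along the path that visits $X_J$ in depth-first order. Let $p(x)$ be $2\lambda$ times the length of this path up to $\pi_J(x)$. Each sample point $x$ receives the *position* $p(x)+U$, with $U$ independent and uniform on $[0,\epsilon/100]$. Let $z_{\max}$ be the largest possible position. The *window* of $t\in T$ is the open interval from its position $z_t$ to the next target position, or to $z_{\max}$ if there is none.

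> **Algorithm 3** Impute
>
> 1. Set $\ell=\lceil(\ln R)/10\rceil$ and draw $\nu\sim\mathrm{Poisson}(m_S/2)$. If $\nu>m_S$, **reject**. Otherwise keep the first $\nu$ source examples.
> 2. For each $t\in T$, list the positions and labels $(z_1,y_1),(z_2,y_2),\dots$ of the kept examples in its window from left to right, stopping after at most $2\ell-1$. Set
> $$\hat y_t=\sum_iw_iy_i,\qquad \hat b_t=1-\sum_iw_i\big(1-(z_i-z_t)\big)_+ .$$
> 3. If $\frac1{m_T}\sum_t\hat b_t>\epsilon/5$, **reject**.
> 4. Otherwise **return** the scores $\frac1{m_T}\sum_th(t)\hat y_t$.

## 3 Performance guarantees

We first state the guarantee for Algorithm 1 and then show that no learner improves on it. All proofs are in Appendix B.

### 3.1 Making no queries

**Theorem 1.** *Let $|H|\le2^v$, $m_T\ge Cv/\epsilon^2$ and $m_S\ge\max\{m_T,Cm^*\}$. Then Algorithm 1 is accurate. If $D_S=D_T$, it makes no queries with probability at least $9/10$. In particular, $q_0(H)=0$.*

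The theorem describes a trade between unlabeled target data and labeled source data. Until $m_T$ reaches about $\sqrt{vN}$, additional target points reduce the required source size only logarithmically. After that, the requirement falls as $1/m_T^2$ until the two sample sizes meet.

### 3.2 Saving no queries

**Theorem 2.** *There is a class $H$ of $2^v$ classifiers with the following property. If $2v/\epsilon^2\le m_T\le m_S\le cm^*$, then $q_0(H)\ge c/\epsilon^2$. If in addition $v\ge C\ln(\ln(N)/\epsilon)$, then*

$$q_0(H)\ge cv/\epsilon^2 .$$

*Both bounds hold even if accuracy is required only on instances with $D_T\le2D_S$.*

In the hard instances, source and target give the same mass to each of $\Theta(N)$ small cells. They differ only inside the cells, along one unknown classifier, which is correlated with the labels on the target alone. A learner cannot rule out such an instance until it has $\Omega(v)$ bits of evidence about each candidate. We show that the two samples provide less than this, and that each query adds only $O(\epsilon^2)$ bits.

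**Corollary 1.** *Let $m_S=m_T=m\ge Cv/\epsilon^2$ and $v\ge C\ln(\ln(N)/\epsilon)$. Then*

$$\max_{|H|\le2^v}q_0(H)=\begin{cases}\Theta(v/\epsilon^2)&\text{if } m\le c\,v^{1/3}(\lambda/\epsilon)^{2d/3},\\[2pt] 0&\text{if } m\ge C\,v^{1/3}(\lambda/\epsilon)^{2d/3}.\end{cases}$$

The dependence on $v$ comes from a specially built class. The dependence on dimension appears for standard classes as well, such as halfspaces or the two constants.

**Corollary 2.** *Let $H$ be any class that contains some $h$ and $-h$. If*

$$\frac2{\epsilon^2}\le m_T\le m_S\le c\min\left\{\frac{N^2}{m_T^2},\frac N{\ln(m_T\epsilon^2)}\right\},$$

*then $q_0(H)\ge c/\epsilon^2$.*

At these sample sizes, consider any learner that makes no queries with probability at least $1/2$ whenever $D_S=D_T$. On some instance, with probability greater than $1/10$, it is more than $\epsilon$ worse than a constant classifier. A majority vote over $O(1/\epsilon^2)$ target labels would have come within $\epsilon/2$ of that constant with probability $0.99$. So the protection against negative transfer in [1], which is a statement about a worst-case bound, cannot be made to hold instance by instance.

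**Scope.** We do not determine the threshold for $m_T\gg m_S$ or for $d\le4$. Algorithm 1 needs to know $\lambda$, and it enumerates $H$. Its query guarantee concerns identical distributions, whereas that of ANDA also applies locally. Our lower bounds hold all the more for learners with that stronger guarantee.

## A Related work

Kpotufe and Martinet [3] give minimax rates under covariate shift and refine ANDA so that it adapts to their transfer exponent. Like [1], they compete with the Bayes classifier. Ben-David and Urner [4] show that passive adaptation to a trivial class can need about $\lambda^{d/2}$ examples, even with weight ratio $1/2$ and a realizable target. Zeng et al. [5] prove that estimating a treatment effect over $n$ discrete covariate values needs on the order of $n/\log n$ examples or more. Neither of these two lower bounds allows target queries.

The requirement to accept when source and target agree also appears in PQ learning [6] and in testable learning with distribution shift [7]. In those models the learner abstains where ours would query. Their agnostic guarantees involve the source error or the best joint error, in addition to the best target error. Stavropoulos [8] relates testable learning under a multiaccuracy benchmark to identity testing. Our benchmark is the best target loss alone, which the common Lipschitz regression function makes attainable.

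The exponent $2/3$ and the trade between unequal sample sizes originate in closeness testing [9, 10, 2]. Testing at several scales appears in [12]. Masking collisions by heavy cells is due to [9], with information-theoretic analyses in [11, 2]. Testing lower bounds do not by themselves give Theorem 2. Our learner sees source labels, chooses target labels, and may ignore any change that does not affect its loss. We handle source labels by moment matching, as in [13, 5]. We handle queries by a soft covering argument that is strong enough for a union bound over transcripts, in the spirit of [14].

The logarithmic gain in Impute is analogous to the gain from signed extrapolation in estimating unseen species [15]. Negative nearest neighbor weights are used in [16] to exploit higher-order smoothness. Here we assume nothing beyond the Lipschitz condition, and nothing about the marginals.

## B Proofs

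### B.1 Proof of Lemma 1

The Laguerre polynomials $L_j(u)=\sum_i\binom ji(-u)^i/i!$ are orthonormal for the weight $e^{-u}$. They satisfy $uL_j=(2j+1)L_j-(j+1)L_{j+1}-jL_{j-1}$. Hence a finite sum $P=\sum_ja_jL_j$ has

$$\int_0^\infty P^2e^{-u}du=\sum_ja_j^2,\qquad \int_0^\infty uP^2e^{-u}du=\sum_j(j+1)(a_j-a_{j+1})^2 .$$

Take $a_j$ proportional to $(\ell-j)_+$ with $\sum_ja_j^2=1$, and define the weights by $\psi=P^2e^{-u}$. This is a density with mean

$$\frac{\ell(\ell+1)/2}{\ell(\ell+1)(2\ell+1)/6}=\frac3{2\ell+1}.$$

The coefficients of $P$ alternate in sign, so $\sum_i|w_i|=\|P(-u)\|^2$ in $L^2(e^{-u}du)$. Since $\|u^i/i!\|^2=\binom{2i}i\le4^i$, we have $\|L_j(-u)\|\le3^j$. By the Cauchy–Schwarz inequality, $\|P(-u)\|^2\le\sum_{j<\ell}9^j\le9^\ell$. ∎

### B.2 Proof of Theorem 1

Call scores *good* if the score of each $h$ is within $\epsilon$ of $\operatorname{corr}_T(h)$. A maximizer of good scores has excess loss at most $\epsilon$, and step 3 of Algorithm 1 fails with probability at most $0.01$. It is therefore enough to show two things about the chosen subroutine:

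- On every instance, it returns scores that are not good with probability at most $0.05$.
- If $D_S=D_T$, it rejects with probability at most $0.05$.

Let $C_1$ denote the constant in the theorem, which we take sufficiently large.

**Case 1: Compare is run.** Here $m_T^2\ge vN\ln R$, $m_T^2\ge C_1vN^2/m_S$ and $R\ge C_1$. Thus

$$m_T\ge C_2\left(N\sqrt{v/m_S}+\sqrt{vN}+v/\epsilon^2\right),\tag{1}$$

where $C_2\to\infty$ as $C_1\to\infty$.

The tests at level $i$ have support size at most $2AN(s_i/\epsilon)^{-d}$, and $\ln(1/\delta_i)\le2v/\theta_i$. The sample size required by Fact 1 is therefore at most

$$C\theta_i^{-3}\left(N\sqrt{v/m_S}\,(s_i/\epsilon)^{2-d}+\sqrt{vN}\,(s_i/\epsilon)^{2-d/2}+(v/\epsilon^2)\,s_i^2\right).$$

We have $s_i/\epsilon\ge2^{J-i}/200$ and $s_i\le2^{1-(i-i_0)}$. By the choice of $\chi$, each of the three factors involving $s_i$ is at most $C\theta_i^3$. So (1) suffices. Except with probability $\sum_{h,i}\delta_i\le1/200$, all tests meet their guarantees. In particular, they then all accept if $D_S=D_T$.

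Suppose that all tests meet their guarantees and accept. Then each tested pair of laws is within $\tau_i$ in total variation. Write

$$f=f\circ\pi_{i_0}+\sum_{i=i_0+1}^J(f\circ\pi_i-f\circ\pi_{i-1})+(f-f\circ\pi_J).$$

The term of level $i$ is a function of $\pi_i(x)$ bounded by $4s_i$, and the last term is bounded by $\epsilon/50$. Hence, for every $h\in H$,

$$\left|\int hf\,d(D_S-D_T)\right|\le\sum_i8s_i\tau_i+\frac\epsilon{25}\le\frac{2\epsilon}{25}.$$

By Hoeffding's inequality, all scores are within $\epsilon/2$ of $\int hf\,dD_S$ with probability $0.99$. In that event they are good.

**Case 2: Impute is run.** Here $m_T^2\le vN\ln R$ and $m_S\ge C_1N/\ln R$. Consequently,

$$\ell m_S\ge\frac{C_1N}{10},\qquad \frac{m_T}{m_S}\le\frac{\epsilon^2\ln^2R}{C_1R}\le\epsilon^2,\qquad 81^\ell\le81\sqrt R.\tag{2}$$

*Positions.* The tree has total length at most $\sum_{i=1}^JA2^{id}2^{1-i}\le4A2^{J(d-1)}$, and the depth-first path is at most twice as long. So $z_{\max}\le C\epsilon N$. Points $x,x'$ with positions $z,z'$ satisfy

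$$|f(x)-f(x')|\le|p(x)-p(x')|+4s_J\le|z-z'|+\epsilon/20.\tag{3}$$

*Bias.* The event $\nu>m_S$ has probability at most $2/m_S\le0.01$. For the analysis, extend $S$ to an infinite sequence. The kept examples then form a Poisson process of total intensity $\mu=m_S/2$.

Condition on $T$ and its positions. The windows are disjoint, so the pairs $(\hat y_t,\hat b_t)$ are independent. Let $F$ be the distribution function of a source position, which is continuous, and let $g(z)$ be the mean source label at position $z$. The number of kept examples between $z_t$ and $z$ is Poisson with mean $\mu(F(z)-F(z_t))$. Summing over the possible ranks of an example at $z$ gives

$$\mathbb E\hat y_t=\int g\,d\kappa_t,\qquad b_t:=\mathbb E\hat b_t=1-|\kappa_t|+\int\min\{1,z-z_t\}\,d\kappa_t(z),$$

where $\kappa_t$ is the measure on the window of $t$ defined by

$$d\kappa_t(z)=\psi\big(\mu(F(z)-F(z_t))\big)\,\mu\,dF(z).$$

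By Lemma 1, $\kappa_t$ is nonnegative and has total mass $|\kappa_t|\le1$. So $b_t\geq0$. Using (3) and $|f|,|g|\le1$, we obtain

$$|\mathbb E\hat y_t-f(t)|\le2b_t+\epsilon/20.\tag{4}$$

*Returned scores are good.* The variables $\hat y_t,\hat b_t$ are bounded by $1+9^\ell$. By (2), $m_T\epsilon^2/(81^\ell v)\ge\sqrt R/81$, which is large. Hoeffding's inequality and a union bound show that, with probability $0.99$, the averages over $t\in T$ of

$$h(t)(\hat y_t-\mathbb E\hat y_t),\qquad \hat b_t-b_t,\qquad h(t)f(t)-\operatorname{corr}_T(h)$$

are at most $\epsilon/20$ in absolute value for all $h\in H$. In this event, if scores are returned, the average of $b_t$ is at most $\epsilon/4$. By (4), every score then has error at most $\epsilon/2+3\epsilon/20\le\epsilon$.

*Equal marginals are accepted.* Let $D_S=D_T$, and now average over $T$. The values $U_t=F(z_t)$ are independent and uniform on $[0,1]$. Let $G$ be an independent variable with density $\psi$, and let $\Gamma_t$ be the $F$-mass of the window of $t$. A union bound gives $\mathbb P[\Gamma_t<x]\le m_Tx$. Therefore

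$$\mathbb E[1-|\kappa_t|]=\mathbb P[G>\mu\Gamma_t]\le m_T\,\mathbb EG/\mu\le2\epsilon^2 .$$

Let $Q$ be the quantile function of $F$, extended by $z_{\max}$ to the right of 1. For $x\geq0$,

$$\int_0^1\big(Q(u+x)-Q(u)\big)\,du=\int_1^{1+x}Q-\int_0^xQ\le xz_{\max}.$$

It follows that

$$\mathbb E\int(z-z_t)\,d\kappa_t\le\mathbb E\big[Q(U_t+G/\mu)-Q(U_t)\big]\le\frac{3z_{\max}}{\ell m_S}\le\frac{C\epsilon}{C_1}.$$

Thus $\mathbb Eb_t\le\epsilon/1000$. By Markov's inequality, the average of $b_t$ is at most $\epsilon/10$ with probability $0.99$. On the concentration event above, the average of $\hat b_t$ is then at most $3\epsilon/20$, and step 3 does not reject. ∎

### B.3 Two lemmas for the lower bound

The first lemma supplies cell masses for which the source labels are uninformative.

**Lemma 2.** *There is an absolute constant $M\ge1$ such that, for every integer $\ell\ge3$, some random pair $(a,\xi)\in[1,\ell^2]\times\{\pm1\}$ satisfies*

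$$\mathbb Ea^3\le M,\qquad \mathbb E[\xi a]\ge1/M,\qquad \mathbb E[\xi a^{1+i}]=0\quad(1\le i\le\ell).$$

*Proof.* Take the nodes $\{2,3,5\}\cup\{1^2,2^2,\dots,\ell^2\}$ and the Lagrange weights $u_x=\prod_{x'\ne x}x'/(x'-x)$. Interpolation at zero gives $\sum_xu_xx^i=\mathbf 1[i=0]$ for $0\le i\le\ell$. Since

$$\prod_{i\le\ell,\ i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(\ell!)^2}{(\ell-j)!\,(\ell+j)!}\le2,$$

the three additional nodes give $|u_{j^2}|=O(j^{-6})$, uniformly in $\ell$. The weights at $x=2,3,5$ are also bounded, because $\prod_i|1-x/i^2|^{-1}$ converges. Hence $\sum_x|u_x|x^2\le M_0$ for an absolute constant $M_0\geq1$.

Let $B=\sum_x|u_x|/x$. Then $B\le M_0$, and $1\le(\sum_x|u_x|)^2\le BM_0$. Put $(a,\xi)=(x,\operatorname{sign}u_x)$ with probability $|u_x|/(Bx)$. The claims hold with $M=M_0^2$. ∎

The second lemma says that one informative column can be hidden among $K=2^{v-1}$ columns, even from an observer who queries adaptively.

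Let $(Z,V,Y)$ be jointly distributed. Here $Z$ takes countably many values, and $V,Y$ are sign vectors whose common length is determined by $Z$. Let $\gamma\le1/2$, and assume that each coordinate of $Y$ has conditional mean in $[-\gamma,\gamma]$ given $Z$, $V$ and the other coordinates. Put

$$I=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V\mid Z)\,\|\,\mathrm{uniform}\big).$$

Under $\mathbb P_0$, add $K$ independent uniform sign vectors $V_1,\dots,V_K$ of the same length, called *columns*. Under $\mathbb P_{j,s}$, for $j\in[K]$ and $s=\pm1$, do the same but set $V_j=sV$.

An observer sees $Z$ and the columns, and then adaptively reads at most $q$ of the first $m$ coordinates of $Y$. Its *view* consists of what it sees and its own random bits. From its view it determines an event $E$ and a list $\mathcal I\subseteq[K]\times\{\pm1\}$. The list has at most four members, no two with the same $j$.

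**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $I\le c_0v$ and that either (a) $\gamma^2q\le c_0$, or (b) $\gamma^2q\le c_0v$ and $q\ln(3m)\le c_0\sqrt K$. Then*

$$\frac1{2K}\sum_{j,s}\mathbb P_{j,s}[E,\ (j,s)\notin\mathcal I]\ge\frac12\mathbb P_0[E]-\frac1{20}.$$

*Proof.* The conclusion is linear in the observer's randomization, so we may assume that the observer is deterministic. The divergence between two signs with means in $[-\gamma,\gamma]$ is at most $6\gamma^2$. Put $\delta=1/100$. We first fix a large absolute constant $K_0$, and then a small $c_0\le\delta^2/4$.

*The case $K<K_0$.* By the chain rule, the divergence between the laws of the view under $\mathbb P_{j,s}$ and $\mathbb P_0$ is at most $I+6\gamma^2q\le7c_0v$. Since $v$ is bounded, Pinsker's inequality makes their total variation distance at most $1/20$. The list omits at least half of all pairs, and the claim follows.

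*The case $K\ge K_0$, under (b).* A transcript $\tau$ is a sequence of at most $q$ queried indices with their answers. There are at most $(3m)^q$ transcripts. Let $\Lambda_{z,\tau}$ be the density, relative to the uniform law, of $V$ given that $Z=z$ and that $Y$ agrees with $\tau$. This function does not depend on the columns.

The observer's choices contribute the same indicator to the probability of a view under every measure. So the likelihood ratio of the view under $\mathbb P_{j,s}$ against $\mathbb P_0$ is $\Lambda_{Z,\tau}(sV_j)$. Define

$$\tilde\Lambda_{z,\tau}=\Lambda_{z,\tau}\,\mathbf 1[\Lambda_{z,\tau}\le\sqrt K],\qquad e_{z,\tau}=1-\mathbb E_{\mathrm{uniform}}\tilde\Lambda_{z,\tau}.$$

Under $\mathbb P_0$, the unobserved vector $V$ has density $\Lambda_{Z,\tau}$ given the view. The chain rule therefore gives $\mathbb E_0\ln\Lambda_{Z,\tau}(V)\le I+6\gamma^2q$. The negative part of this logarithm has mean at most 1, because $x\ln(1/x)\le1$. By Markov's inequality,

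$$\mathbb E_0\,e_{Z,\tau}=\mathbb P_0\big[\Lambda_{Z,\tau}(V)>\sqrt K\big]\le\frac{2(7c_0v+1)}{\ln K}\le\delta.$$

Now fix $z$, $\tau$ and $s$. Under $\mathbb P_0$, given $Z=z$, the $K$ variables $\tilde\Lambda_{z,\tau}(sV_j)$ are independent and nonnegative, with second moments at most $\sqrt K$. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, shows that

$$\frac1K\sum_j\tilde\Lambda_{z,\tau}(sV_j)\ge1-e_{z,\tau}-\delta$$

except with probability $\exp(-\delta^2\sqrt K/2)$. By (b), this holds for all transcripts at once except with probability $\exp(-\delta^2\sqrt K/4)\le\delta$. It then holds for the transcript that actually occurs. The listed indices contribute at most $4/\sqrt K\le\delta$ to the average. Hence

$$\frac1K\sum_j\mathbb P_{j,s}[E,\ (j,s)\notin\mathcal I]\ge\mathbb E_0\Big[\mathbf 1_E\Big(\frac1K\sum_j\tilde\Lambda_{Z,\tau}(sV_j)-\delta\Big)\Big]\ge\mathbb P_0[E]-4\delta .$$

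Averaging over $s$ finishes this case.

*The case $K\ge K_0$, under (a).* Replace all answers by fair coins. Under each measure, this changes the law of the view by at most $\sqrt{3\gamma^2q}\le\delta/2$ in total variation. The new observer makes no queries, so the previous case applies to it. The total loss is at most $5\delta$. ∎

### B.4 Proof of Theorem 2

**The class.** Put $\gamma=13000M^2\epsilon$, which is at most $1/6$ for small $\epsilon$, and let $K=2^{v-1}$. Choose a maximal set of centers with pairwise distances greater than $3\gamma/\lambda$. Its size is $n\ge\mathrm N_{6\gamma/\lambda}=\Omega(N)$.

Since no point is isolated, we can choose $2^K$ points within distance $\gamma/\lambda$ of each center. Call them a *cell*, and name the points of cell $k$ by $(k,\omega)$ with $\omega\in\{\pm1\}^K$. Define $h_j(k,\omega)=\omega_j$, extended by 1 elsewhere, and let $H=\{\pm h_1,\dots,\pm h_K\}$.

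Different cells are more than $\gamma/\lambda$ apart. So any $f$ that is constant on cells and bounded by $\gamma$ gives a $\lambda$-Lipschitz $\eta$ on their union. This extends to a $\lambda$-Lipschitz function $\mathcal X\to[0,1]$ by McShane's theorem and clipping.

**The instances.** Set

$$\alpha=\frac{2m_S}n,\qquad \beta=\frac{2m_T}n\le\alpha,\qquad \ell=\lceil\log_2R\rceil+\ell_0,$$

where $\ell_0$ is a large absolute constant. Since $R\ge2$ and $m_S\le cN/\ln R$, we can make $\alpha\ell$ smaller than any given absolute constant by choosing $c$ after $\ell_0$.

Each cell $k$ independently receives a type $(a_k,\xi_k,\sigma_k)$:

- With probability $\alpha$ it is *heavy*, with $a_k=1/\alpha$ and $\xi_k=\sigma_k=0$.
- Otherwise it is *light*, with $(a_k,\xi_k)$ drawn as in Lemma 2 and $\sigma_k$ an independent uniform sign.

Put $f=\gamma\sigma_k$ on cell $k$, and let $W=\sum_ka_k\ge n$. The source chooses cell $k$ with probability $a_k/W$, and then a uniform $\omega$.

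In the *null* instance, $D_T=D_S$. In the *planted* instance $(j,s)$, the target chooses cells with the same probabilities, but $\omega$ has density $1+\xi_k\sigma_ks\omega_j$ relative to the uniform law. In both cases $D_T\le2D_S$.

Draw $\mathrm{Poisson}(\alpha W)$ source examples and $\mathrm{Poisson}(\beta W)$ target examples. Given the types, there are at least $m_S$ and $m_T$ of them, except with probability $2/m_S+2/m_T\le0.01$. When there are, run the learner on the first $m_S$ and $m_T$, which are i.i.d. samples from the instance.

Let $Z$ consist of the whole labeled source sample and the sequence of cells of the target sample. Let $Y$ be the target labels. Given the types and $Z$, let $V$ be independent of $Y$ and have independent coordinates, with mean $\xi_k\sigma_k$ for a target point in cell $k$. The column $V_j$ lists the coordinates $\omega_j$ of the target points. With these definitions, the null and planted experiments are exactly $\mathbb P_0$ and $\mathbb P_{j,s}$ of Lemma 3.

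**Claim 1.** $I\le c_0v$.

*Proof.* Cells are independent, and neither the order of the examples nor the source vectors $\omega$ carry information. So $I$ is $n$ times the contribution of one cell. Suppose that the cell contains $r$ source points with labels $y$, and $b$ target points. There is no contribution from $b=0$. By convexity, revealing more about the cell can only increase the expected divergence. Below, unconditioned expectations of $(a,\xi)$ refer to Lemma 2.

*One target point.* Reveal whether the cell is heavy. If it is, its coordinate of $V$ is uniform. If it is light, the coordinate equals $\xi\sigma$. Its conditional mean is then $\mathbb E[\xi\mid r,b=1]\,\mathbb E[\sigma\mid y]$, and its divergence from uniform is at most the square of this mean.

Given $r$, the mutual information between $\sigma$ and $y$ is at most $r\gamma^2$. By Pinsker's inequality, $\mathbb E[\sigma\mid y]^2$ has mean at most $2r\gamma^2$. Using also $x^2\le|x|$ on $[-1,1]$, the contribution is at most

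$$2\gamma^2\sum_{r\ge1}r\left|\mathbb E\Big[\xi\,\beta a\,e^{-(\alpha+\beta)a}\frac{(\alpha a)^r}{r!}\Big]\right|.$$

Expand the exponential. The terms containing $\mathbb E[\xi a^{1+u}]$ vanish for $1\le u\le\ell$. For $u>\ell$ we have $|\mathbb E[\xi a^{1+u}]|\le M\ell^{2u}$. Since $3e\alpha\ell\le1/4$, the contribution is at most

$$2M\gamma^2\beta\sum_{u>\ell}u\frac{(3\alpha\ell^2)^u}{u!}\le2M\gamma^2\beta\sum_{u>\ell}u(3e\alpha\ell)^u\le2M\gamma^2\beta\,2^{-\ell}.$$

*At least two target points.* Call a light cell *large* if $a>1/\alpha$, and *small* otherwise. Reveal whether the cell is a large light cell. The divergence is always at most $b$, and $\mathbb E[b\,\mathbf 1[b\ge2]\mid a]\le(\beta a)^2$. So large light cells contribute at most

$$\beta^2\,\mathbb E\big[a^2\mathbf 1[a>1/\alpha]\big]\le M\alpha\beta^2 .$$

Otherwise, let $p$ be the posterior probability that the cell is small rather than heavy. The cell's part of $V$ is a mixture that gives weight $1-p$ to the uniform law. Bounding its divergence by the $\chi^2$-divergence gives $p^22^b$. The labels in a heavy cell are uniform on $2^r$ values, so the contribution is at most

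$$\sum_{r\ge0,\ b\ge2}2^{r+b}\,\frac{\mathbb P[\text{small},r,b]^2}{\mathbb P[\text{heavy},r,b]}.$$

Here

$$\mathbb P[\text{small},r,b]\le\frac{M\beta^2(\beta/\alpha)^{b-2}}{r!\,b!},\qquad \mathbb P[\text{heavy},r,b]\ge\frac{\alpha e^{-2}(\beta/\alpha)^b}{r!\,b!}.$$

As $\beta\le\alpha$, the sum is at most $e^6M^2\alpha\beta^2$.

Adding the contributions of all cells gives

$$I=O\left(m_T\epsilon^2\,2^{-\ell}+\frac{m_Sm_T^2}{N^2}\right)=O\big((2^{-\ell_0}+c)\,v\big),$$

where we used $m_S\le cvN^2/m_T^2$. Taking $\ell_0$ large and then $c$ small proves the claim. ∎

**The list.** Let $\mathcal U$ be the set of cells that contain no point of either Poisson sample. For the learner's output $\hat h$, define

$$g_k(j,s)=\mathbb E_{\omega\text{ uniform}}\big[\hat h(k,\omega)\,s\omega_j\big].$$

Let $\mathcal I$ consist of the pairs $(j,s)$ for which the average of $g_k(j,s)$ over $k\in\mathcal U$ is at least $1/2$. If $\mathcal U$ is empty or there is no output, let $\mathcal I$ be empty.

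The functions $\omega_j$ are orthonormal, and the average of $\hat h(k,\cdot)$ over $\mathcal U$ is bounded by 1. Bessel's inequality gives $|\mathcal I|\le4$. No index occurs with both signs.

**Claim 2.** *Under $\mathbb P_{j,s}$, the probability that the learner outputs $\hat h$ with $(j,s)\notin\mathcal I$ and $\mathcal L_T(\hat h)\le\mathcal L_T(sh_j)+\epsilon$ is at most $0.04$.*

*Proof.* We have $\mathcal L_T(\hat h)-\mathcal L_T(sh_j)=\frac1{2W}\sum_k\Delta_k$, where

$$\Delta_k=a_k\gamma\sigma_k\,\mathbb E_{\omega\text{ uniform}}\big[(1+\xi_k\sigma_ks\omega_j)(s\omega_j-\hat h(k,\omega))\big].$$

On heavy cells $\Delta_k=0$, and on light cells $|\Delta_k|\le2\gamma a_k$. A light cell is hit with probability at most $2\alpha a_k$. Therefore

$$\mathbb EW\le2Mn,\qquad \mathbb E[n-|\mathcal U|]\le3M\alpha n,\qquad \mathbb E\sum_{k\notin\mathcal U}|\Delta_k|\le4M\alpha\gamma n .$$

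Since $\alpha$ is small, Markov's inequality shows that, except with probability $0.03$,

$$W\le200Mn,\qquad |\mathcal U|\ge\frac n2,\qquad \sum_{k\notin\mathcal U}|\Delta_k|\le\frac{\gamma n}{32M}.$$

Now condition on the view. The types of the cells in $\mathcal U$ are independent, and each has the prior law conditioned on not being hit. That event has probability between $1/2$ and 1, and it leaves the sign of a light cell uniform. Thus, for $k\in\mathcal U$, the conditional mean of $\Delta_k$ is $\gamma(1-g_k(j,s))\,\mathbb E[a_k\xi_k\mid\text{not hit}]$. By Lemma 2,

$$\mathbb E[a_k\xi_k\mid\text{not hit}]\ge(1-\alpha)\,\mathbb E\big[a\xi e^{-(\alpha+\beta)a}\big]\ge(1-\alpha)\Big(\frac1M-2\alpha M\Big)\ge\frac1{2M}.$$

Suppose that $|\mathcal U|\ge n/2$ and $(j,s)\notin\mathcal I$. Then $\sum_{k\in\mathcal U}\Delta_k$ has conditional mean at least $\gamma n/(8M)$ and conditional variance at most $8M\gamma^2n$. Since $n$ is large, Chebyshev's inequality shows that this sum is at least $\gamma n/(16M)$, except with probability $0.01$.

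Outside these exceptional events, the excess loss is at least $\gamma/(12800M^2)>\epsilon$. ∎

**Conclusion.** Let $q=\lfloor c_0/\gamma^2\rfloor$ for the first assertion of the theorem, and $q=\lfloor c_0v/\gamma^2\rfloor$ for the second. The first choice satisfies condition (a) of Lemma 3. The second satisfies (b) with $m=m_T$. Indeed $m_T\le N$, so $q\ln(3m_T)=O(v\epsilon^{-2}\ln N)$, and this is at most $c_02^{(v-1)/2}$ when $v\ge C\ln(\ln(N)/\epsilon)$.

Suppose that a learner makes at most $q$ queries with probability at least $1/2$ whenever $D_S=D_T$. Stop it if it attempts a further query. Let $E$ be the event that both Poisson samples are large enough and the learner finishes without being stopped. Then $\mathbb P_0[E]\ge0.99/2$.

Choose $(j,s)$ uniformly at random. By Claim 1 and Lemma 3, $E$ occurs and $(j,s)\notin\mathcal I$ with probability at least $0.19$. By Claim 2, with probability at least $0.15$ the learner finishes with excess loss greater than $\epsilon$.

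This probability is an average over planted instances. So on some planted instance the learner fails with probability greater than $1/10$. That instance satisfies $D_T\le2D_S$, which completes the proof. ∎

### B.5 Proofs of the corollaries

*Corollary 1.* If $m\ge Cv^{1/3}N^{2/3}$, then $m\ge C^3vN^2/m^2\ge C^3m^*$, and Theorem 1 applies.

If $m\le cv^{1/3}N^{2/3}$, then $m\le c^3vN^2/m^2$. Moreover,

$$m\ln R\le2m\sqrt R=2\epsilon\sqrt{m^3/v}\le2c^{3/2}N .$$

So Theorem 2 applies. Empirical risk minimization on target labels gives the matching upper bound. ∎

*Corollary 2.* Run the construction of Section B.4 with $v=K=1$, so that each cell has two points. This time, form the cells by pairing up $\Omega(N)$ points with pairwise distances greater than $\gamma/\lambda$. Every $f$ bounded by $\gamma$ on these points gives a $\lambda$-Lipschitz $\eta$.

We may therefore multiply the labels at $(k,\omega)$ by the known sign $\omega\,h(k,\omega)$ and still have a valid instance. Multiplying predictions by the same sign preserves losses and maps $\pm h_1$ to $\pm h$. An accurate learner for $H$ thus gives a learner with the same number of queries that is accurate for $\{\pm h_1\}$ on all null and planted instances. The argument of Section B.4 uses only these instances, so its conclusion applies. ∎
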